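# A short proof of the formula for the minimum f-divergence at given total variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be any convex function on $]0,\infty[$ with $f(1)=0$. We give a short proof of Gilardoni's formula for the least value of the divergence $D_f(P,Q)$ when the variational distance between $P$ and $Q$ equals $v\in\,]0,2[$. One integral identity for $f$ reduces the formula to the inequality $\int h_+\ge(\int h)_+$. No reduction to binary spaces, minimization, differential equation or duality is needed. With generalized inverses, the same argument covers boundary minimizers and functions $f$ that are neither smooth nor strictly convex. A corner of $f$ at $1$ adds a linear term to the integral form of the formula.

## Résumé

**Une preuve courte de la formule de la f-divergence minimale à variation totale donnée.** Soit $f$ convexe sur $]0,\infty[$ avec $f(1)=0$. Nous déduisons d'une identité intégrale et de l'inégalité $\int h_+\ge(\int h)_+$ la formule de Gilardoni pour le minimum de $D_f$ à distance variationnelle $v\in\,]0,2[$ fixée. Grâce aux inverses généralisés, ni régularité ni stricte convexité ne sont requises. Un point anguleux de $f$ en $1$ ajoute un terme linéaire à la forme intégrale de la formule.

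## 1. Main results

Let $f:\,]0,\infty[\,\to\mathbf R$ be convex with $f(1)=0$. For probability measures $P,Q$ with densities $p,q$ relative to a $\sigma$-finite measure $\mu$, put $V(P,Q)=\int|q-p|\,d\mu$ and $D_f(P,Q)=\int pf(q/p)\,d\mu$ [2,4]. As usual, $f(0)=f(0+)$, $0f(0/0)=0$ and $0f(q/0)=q\lim_{u\to\infty}f(u)/u$. The quantity to be computed is
$$L_{D_f}(v)=\inf\{D_f(P,Q):V(P,Q)=v\},$$
where the sample space is also allowed to vary. The values $v=0$ and $v=2$ force $P=Q$ and $P\perp Q$, which give $0$ and $f(0)+\lim_{u\to\infty}f(u)/u$. We therefore take $0<v<2$.

The question goes back to Vajda [12] and was answered for the Kullback–Leibler divergence in [5]. The general formula is due to Gilardoni [6] (see also the corrigendum [7]), as are the functions $g$ and $k$ and the extremal pair used below. His proof reduces to binary spaces, solves a stationarity equation, differentiates along its solution and integrates the resulting differential equation. The result is announced for every convex $f$, but the proof is written for twice differentiable $f$ with $f''>0$ off $1$. It also needs the stationarity equation to have an admissible solution, which fails for $\chi^2$ when $v>1$.

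Later treatments address more general problems. Reid and Williamson [11] optimize over concave Bayes risk curves and obtain the bound as a minimum over a parameter. Guntuboyina, Saha and Schiebinger [8] recover the binary reduction from a theorem on extreme points. Agrawal and Horel [1, Section 6.3] rederive the optimal bound by convex duality, using the widths of the sublevel sets of a conjugate function. Binary reduction followed by a Legendre transform is the method of [13].

Our starting point is the classical representation of $f$ as a mixture of hinge functions [10], which is also the tool of [8,11]. We pair each hinge to the right of $1$ with one to the left, in such a way that a single pair $(P,Q)$ is optimal for all the resulting terms at once. The argument is in the spirit of the layer cake formula and the bathtub principle [9, Theorems 1.13 and 1.14]. We have not found this pairing in the literature. The proof uses none of the results just cited.

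Write $f'$ for the right derivative, $x_+=\max(x,0)$, and
$$g(u)=(u-1)f'(u)-f(u),\qquad c=\tfrac12\,[f'_+(1)-f'_-(1)].$$
We have $g(u)\to g(1)=0$ as $u\to1$. Moreover, the inequality $f(u)\ge f(s)+f'(s)(u-s)$ gives $g(s)-g(u)\ge(u-1)[f'(s)-f'(u)]$. Thus $g$ is nonincreasing on $]0,1]$ and nondecreasing on $[1,\infty[$, strictly so if $f$ is strictly convex. For $t\ge0$ define
$$g_L^{-1}(t)=\inf\{u>0:g(u)\le t\}\in[0,1],\qquad g_R^{-1}(t)=\sup\{u>0:g(u)\le t\}\in[1,\infty],$$
$$\alpha(t)=\frac1{g_R^{-1}(t)-1},\qquad\beta(t)=\frac1{1-g_L^{-1}(t)},\qquad k^{-1}(t)=\frac{\alpha(t)+\beta(t)}2 .$$
The functions $\alpha$ and $\beta$ are nonincreasing and finite for $t>0$, and they decrease to $0$ and $1$ as $t\to\infty$. Hence $k(w)=\inf\{t>0:k^{-1}(t)\le w\}$ is finite for $w>1/2$.

Fix $v$ and put $\tau=k(1/v)$, so that $k^{-1}(\tau+)\le1/v\le k^{-1}(\tau-)$. Here left limits at $0$ are read as $g_L^{-1}(0-)=g_R^{-1}(0-)=1$ and $k^{-1}(0-)=\infty$. If $f$ is strictly convex, the two inverses are continuous and therefore
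$$k^{-1}(\tau)=1/v.\tag{1}$$
In general they may jump at $\tau$. We then give them, at this one point, any values between their one-sided limits for which (1) holds. Such values exist by the preceding inequalities, and the change affects neither monotonicity nor $k$.

**Theorem 1.1** (Gilardoni's formula). *Let $f$ be convex with $f(1)=0$, let $0<v<2$, and put $r=g_R^{-1}(\tau)$ and $l=g_L^{-1}(\tau)$, chosen as above. Then*
$$L_{D_f}(v)=cv+v\int_{1/v}^\infty k(w)\,dw=\frac v2\left\{\frac{f(r)}{r-1}+\frac{f(l)}{1-l}\right\},\tag{2}$$
*where $f(r)/(r-1)$ means $\lim_{u\to\infty}f(u)/u$ if $r=\infty$. The infimum is attained on two points by*
$$P=(a,\,1-a),\qquad Q=\Big(a+\frac v2,\,1-a-\frac v2\Big),\qquad a=\frac v{2(r-1)}.\tag{3}$$

If $f$ is differentiable at $1$, then $c=0$ and (2) is Eq. (1) of [6]. Otherwise the term $cv$ is necessary: for $f(u)=|u-1|$ the integral vanishes, while $L_{D_f}(v)=v$.

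The function $k$ has a geometric meaning. Extend $g$ by $+\infty$ to $u\le0$ and equip the line with the measure $du/[2(u-1)^2]$. Then $k^{-1}(t)$ is the measure of $\{g>t\}$ (apart from the adjustment at $\tau$), so $k$ is the decreasing rearrangement of $g$.

The special cases considered in [6] follow from (2). Write
$$\sigma(u)=\frac{f(u)}{u-1},\qquad m=\tfrac12[f'_+(1)+f'_-(1)].$$
The last member of (2) is $\frac v2[\sigma(r)-\sigma(l)]$, and $\sigma'(u)=g(u)/(u-1)^2$ almost everywhere.

Suppose first that $D_f(P,Q)=D_f(Q,P)$ for all $P,Q$. Applied to binary pairs, this says that $\sigma(u)+\sigma(1/u)$ has the same value at any $u>1$ as at any $u<1$. It is therefore constant, equal to $2m$. Differentiation gives $g(u)=g(1/u)$ almost everywhere, so we may take $l=1/r$. Then (1) gives $r=(2+v)/(2-v)$, and
$$L_{D_f}(v)=\frac{2-v}2\,f\Big(\frac{2+v}{2-v}\Big)-mv.$$

Suppose next that $f(1+u)-f(1-u)=2mu$ for $0<u<1$. Then $g(1+u)=g(1-u)$ for almost all such $u$, and we may take $1-l=\min(r-1,1)$. By (1), $(l,r)=(1-v,1+v)$ for $v\le1$ and $(l,r)=(0,2/(2-v))$ for $v\ge1$. Hence
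$$L_{D_f}(v)=f(1+v)-mv\quad(v\le1),\qquad L_{D_f}(v)=\frac{2-v}2f\Big(\frac2{2-v}\Big)+\frac v2f(0)\quad(v\ge1).$$
For $\chi^2$ these are $v^2$ and $v/(2-v)$, in agreement with [11]. The first expression appears in [6] without the necessary restriction $v\le1$.

Finally, for the Kullback–Leibler divergence $K$ we have $f(u)=-\log u$ and $g(u)=\log u-1+1/u$. Put $w_i=W_i(-e^{-1-\tau})$, where $W_0$ and $W_{-1}$ are the real branches of Lambert's function [3]. Then $r=-1/w_0$ and $l=-1/w_{-1}$. Since $\sigma(u)=f'(u)-g(u)/(u-1)$, Eqs. (1) and (2) become
$$v=\frac{2(1+w_0)(1+w_{-1})}{w_{-1}-w_0},\qquad L_K(v)=\frac v2\,(w_0-w_{-1})-\tau\qquad(\tau>0).$$

## 2. Proofs

We first express the integrand of $D_f$ through $\alpha$ and $\beta$. For $p,q\ge0$ and $t>0$ let
$$h_t=\alpha(t)(q-p)_++\beta(t)(p-q)_+-p.$$

**Proposition 2.1.** *For all $p,q\ge0$,*
$$pf(q/p)=f'_+(1)(q-p)_+-f'_-(1)(p-q)_++\int_0^\infty(h_t)_+\,dt.\tag{4}$$

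**Proof.** Both sides vanish if $p=q$. Otherwise put $u=q/p\in[0,\infty]$. The slope $\sigma(s)=f(s)/(s-1)$ is locally Lipschitz off $1$, has derivative $g(s)/(s-1)^2\ge0$ almost everywhere, and satisfies $\sigma(1\pm)=f'_\pm(1)$. We read $\sigma(0)$ and $\sigma(\infty)$ as limits.

Up to endpoints, $\{g>t\}$ is the complement of $[g_L^{-1}(t),g_R^{-1}(t)]$ in $]0,\infty[$. Writing $g(s)=\int_0^\infty\mathbf 1_{\{g(s)>t\}}\,dt$ and integrating first in $s$, we get from Tonelli's theorem
$$\sigma(u)-f'_+(1)=\int_1^u\frac{g(s)\,ds}{(s-1)^2}=\int_0^\infty\Big(\alpha(t)-\frac1{u-1}\Big)_+dt\qquad(u>1),$$
$$f'_-(1)-\sigma(u)=\int_u^1\frac{g(s)\,ds}{(1-s)^2}=\int_0^\infty\Big(\beta(t)-\frac1{1-u}\Big)_+dt\qquad(u<1).$$
Now multiply by $|q-p|$, and use $(q-p)\sigma(u)=pf(q/p)$ and $|q-p|/|u-1|=p$. $\square$

Theorem 1.1 is contained in the next statement.

**Proposition 2.2.** *If $V(P,Q)=v$, then $D_f(P,Q)\ge cv+v\int_{1/v}^\infty k(w)\,dw$. The pair (3) gives equality, and its divergence is the last member of (2).*

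**Proof.** Both $(q-p)_+$ and $(p-q)_+$ have integral $v/2$, so $\int h_t\,d\mu=vk^{-1}(t)-1$. Integrating (4) and using Tonelli's theorem,
$$D_f(P,Q)-cv=\int_0^\infty\!\!\int(h_t)_+\,d\mu\,dt\ \ge\ \int_0^\infty\big(vk^{-1}(t)-1\big)_+\,dt=v\int_{1/v}^\infty k(w)\,dw.\tag{5}$$
The last equality holds because both sides are $v$ times the area of $\{(t,w):t>0,\ 1/v<w<k^{-1}(t)\}$.

In (3) we have $a=\frac v2\alpha(\tau)\ge0$ and, by (1), $1-a=\frac v2\beta(\tau)\ge\frac v2$. So $P$ and $Q$ are probability measures with $V(P,Q)=v$. With $\mu$ the counting measure, the two values of $h_t$ are
$$\frac v2\,[\alpha(t)-\alpha(\tau)]\qquad\text{and}\qquad\frac v2\,[\beta(t)-\beta(\tau)].$$
Since $\alpha$ and $\beta$ are both nonincreasing, these values never have opposite signs. Hence $\int(h_t)_+\,d\mu=(\int h_t\,d\mu)_+$ for every $t$, and (5) is an equality. Finally, $q-p$ takes the values $v/2$ and $-v/2$, while $q/p$ takes the values $r$ and $l$. Therefore $D_f(P,Q)=\frac v2[\sigma(r)-\sigma(l)]$. $\square$
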